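# Composing Entropic Policies from Logged Experience: Exact Minimax Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence correction turns maximum entropy policies for several rewards into the optimal policy for a mixture of those rewards, but the correction has to be learned from experience. We determine how much experience this takes. Suppose that the base policies are known exactly, that the correction is at most $L$ at every state in units of the temperature, and that the optimal policy belongs to a known finite class of log-size $d$. For equally weighted tasks, the minimax regret from $n$ logged episodes, in the worst case over environments and horizons, is of order $(d/n)^{1/p}$. The constants depend only on $L$.

For episodes of the base policies, $p=1+L$. For episodes of their normalized product, $p$ solves $p-1/p+\log p=L$, and no non-adaptive behavior built from the base policies alone does better. The same analysis settles KL-regularized reinforcement learning from rollouts of a reference policy in stochastic environments: with outcome rewards in $[0,R]$ and KL coefficient $\alpha$, the exponent solves $p-1/p+2\log p=R/\alpha$. One importance sampling estimator attains all three rates without Bellman completeness. The results concern samples, not computation.

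## 1. Introduction

The case for composing skills rests on data efficiency. An agent that has practiced several tasks should be able to solve a combination of them from the experience it already has.

In maximum entropy (max-ent) reinforcement learning (RL), the simplest composition multiplies the base policies (Haarnoja et al., 2018). Hunt et al. (2019) call this compositional optimism (CO), and show that subtracting a divergence correction (DC) from its action-values gives the optimal policy. They argue that, in principle, the correction needs no information beyond what was needed for the base tasks. In two of their domains, however, they had to train an extra behavior policy to visit the goal of the composed task.

In this paper we ask how well one can transfer from a given amount of logged experience. The answer is that the divergence correction itself sets the *exponent* of the learning curve, and that this exponent can be computed exactly.

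We make four contributions, all under a uniform bound $L$ on the correction.

1. We prove a coverage inequality that does not involve the horizon. An event of probability $x$ under the composed policy has probability at least of order $x^p$ in the data (Theorem 3.1).
2. We give an estimator with regret of order $(d/n)^{1/p}$, plus a multiple of the best regret in the policy class. For equal weights, the bound does not depend on the number of tasks (Theorem 4.1).
3. We prove matching lower bounds (Theorem 5.1). They show that CO is a strictly better source of data than the base policies, and is rate-optimal among non-adaptive behaviors built from them.
4. We obtain the exact minimax exponent of KL-regularized RL from reference rollouts with bounded outcome rewards (Corollary 5.2).

## 2. Background

### 2.1. Multi-task max-ent RL

States and actions lie in standard Borel spaces, and the action space has finite volume. The transition kernel $P$ may have mass less than one. The missing mass ends the episode, in a state $\dagger$. In particular, a discount $\gamma$ is represented by multiplying the kernel by $\gamma$.

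An episode is $(s_0,a_0,\dots,a_{T-1},s_T=\dagger)$, with $s_0$ drawn from a fixed distribution. We assume that the expected length is at most some $H<\infty$, from every state and under every policy. Policies may depend on the history. We write $\mathbb P^\pi$ and $\mathbb E^\pi$ for the law of an episode and its expectation, with a subscript $s$ when the episode starts at $s$.

The base policies $\pi_1,\dots,\pi_N$ are max-ent optimal at temperature $\alpha$ for bounded rewards $r_1,\dots,r_N$, and have values $V^i$ and $Q^i$. The learner can evaluate their densities but does not know $P$. The transfer task has reward $\sum_iw_ir_i$ for a probability vector $w$. Its optimal policy is $\pi^*$, with value $V^*$ and law $\mathbb P^*$.

### 2.2. Optimism and its correction

Define
$$
\rho(a|s)=\prod_i\pi_i(a|s)^{w_i},\qquad c(s)=-\log\int\rho(a|s)\,da\ge0,\qquad \mu=e^{c}\rho .
$$
Then $\mu$ is the CO policy, and $c$ measures the disagreement of the base policies at one state. The DC theorem (Hunt et al., 2019), written in units of $\alpha$, states that
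$$
\pi^*=\rho\,e^{W-C},\qquad W(s)=-\log\int\rho(a|s)e^{-C(s,a)}da,\qquad C(s,a)=\mathbb E[W(s')\mid s,a]. \tag{1}
$$
Here $W=(\sum_iw_iV^i-V^*)/\alpha\ge0$ and $W(\dagger)=0$. Throughout, we assume that
$$
W(s)\le L\quad\text{for all }s,
$$
for a known $L>0$. It follows that $0\le C\le L$ and $0\le c\le W$. Rewards in $[0,1]$ always allow $L=H/\alpha$, but compatible tasks can have small $L$ at any horizon.

We measure regret in units of $\alpha$, so $\operatorname{Reg}(\pi)=\mathbb E[V^*(s_0)-V^\pi(s_0)]/\alpha$. Telescoping the soft Bellman equation and (1) gives
$$
\operatorname{Reg}(\pi)=\mathrm{KL}(\mathbb P^\pi\|\mathbb P^*)=J(\pi)-\mathbb E W(s_0),\qquad J(\pi)=\mathbb E^\pi\sum_{t<T}\log\frac{\pi}{\rho}(a_t|s_t). \tag{2}
$$
The letter $K$ denotes a positive constant that depends only on $L$ and may change from line to line.

### 2.3. Three sources of experience

The learner receives $n$ independent episodes from a law $\bar{\mathbb P}$.

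- **Base.** Each episode follows a uniformly chosen base policy, so $\bar{\mathbb P}=\frac1N\sum_i\mathbb P^{\pi_i}$. These data can be collected before $w$ is known.
- **CO.** Each episode follows the CO policy for the target $w$, so $\bar{\mathbb P}=\mathbb P^\mu$.
- **Outcome.** Again $\bar{\mathbb P}=\mathbb P^\mu$, and in addition $c(s)>0$ only at states where every action ends the episode.

Set $\kappa=N\max_iw_i$ in the Base setting and $\kappa=1$ otherwise. Equal weights always give $\kappa=1$.

In the last two settings, our upper bounds use only the pair $(\mu,c)$ and equations (1) and (2). They therefore apply to any KL-regularized problem with reference policy $\mu$ and nonnegative cost $c$ for which $W\le L$.

In particular, consider maximizing $\mathbb E^\pi[r]-\alpha\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^\mu)$, where $r\in[0,R]$ is a reward for the whole episode. Take histories as states, and append a final state with $c=(R-r)/\alpha$. This is the Outcome setting with $L=R/\alpha$.

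## 3. Coverage of the Composed Policy

In each setting, let $p>1$ be the unique solution of the equation in Table 1, and put $\theta=1/(p-1)$.

| Setting | Equation for $p$ | $L=1$ | $L=2$ | $L=5$ | $L=10$ |
|---|---|---|---|---|---|
| Base | $p-1=L$ | 2 | 3 | 6 | 11 |
| CO | $p-1/p+\log p=L$ | 1.39 | 1.89 | 3.90 | 8.04 |
| Outcome | $p-1/p+2\log p=L$ | 1.28 | 1.63 | 3.08 | 6.43 |

*Table 1. The three exponents.*

Let $\nu=\rho$ in the Base setting and $\nu=\mu$ otherwise. For a policy $\pi$, define the running weight
$$
g_t=\prod_{u<\min(t,T)}\frac{\pi}{\nu}(a_u|s_u),
$$
and write $g_t^*$ when $\pi=\pi^*$. For $t\le T$, in the Base setting let
$$
q_t=\frac{\prod_{u<t}\rho(a_u|s_u)}{\frac1N\sum_i\prod_{u<t}\pi_i(a_u|s_u)},
$$
and otherwise let $q_t=1$. Then $q_tg_t$ is the density of $\mathbb P^\pi$ with respect to $\bar{\mathbb P}$ on histories up to $s_t$. The weighted AM–GM inequality gives $q_t\le\kappa$.

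**Theorem 3.1 (Coverage).** *In each of the three settings, if $W\le L$, then for every $m>0$,*
$$
\mathbb P^*\Big(\sup_tg_t^*>m\Big)\le Km^{-\theta}. \tag{3}
$$
*Consequently, every set $E$ of episodes satisfies $\mathbb P^*(E)^p\le K\kappa\,\bar{\mathbb P}(E)$.*

The proof is in Appendix A.2.

The weights can grow without bound because the environment can replenish $W$. An action that lowers $W$ by $\delta$ multiplies the weight by $e^\delta$, and a random transition may then restore $W$ with high probability.

We control this process with a single function. Let $y_1=p-1/p$ and
$$
F(y)=\begin{cases}y,&0\le y\le y_1,\\[2pt] e^{\theta(y-y_1)}\big(p-e^{y-y_1}/p\big),&y\ge y_1.\end{cases} \tag{4}
$$
The process $(g_t^*)^\theta F(W(s_t))$ turns out to be a supermartingale. The rows of Table 1 correspond to three boundary conditions: $F'(L)=\theta F(L)$, $F'(L)=0$ and $F(L)=0$.

## 4. Guarded Importance Sampling Algorithm

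Let $\Pi$ be a finite class of policies, each satisfying $\pi\le e^L\mu$ pointwise. The optimal policy satisfies this condition by (1).

A candidate policy may leave the region covered by the data and then behave badly for a long time. We prevent this with a guard. Fix $m\ge1$, put $M=e^{2L}m$, and for each $\pi\in\Pi$ define
$$
\sigma=\min\{t:\ g_t>m\ \text{ or }\ t=T\},\qquad E_\pi=\{g_\sigma>m\}.
$$
Since $\pi/\nu\le e^{2L}$, we have $g_\sigma\le M$. The *guarded policy* $\tilde\pi$ follows $\pi$ before time $\sigma$ and follows CO from then on. The guard needs one number of memory.

Let $\bar c=0$ in the Base setting and $\bar c=c$ otherwise, so that $\rho=\nu e^{-\bar c}$. The loss of $\pi$ on a logged episode is
$$
\ell_\pi=q_\sigma g_\sigma\Big[\mathbf 1_{E_\pi^c}\log\frac{g_\sigma}{M}+e^L\,\mathbf 1_{E_\pi}\Big]+\sum_{t<\sigma}g_t\,\bar c(s_t), \tag{5}
$$
with $0\log0=0$. The term $e^L$ is a penalty for triggering the guard. Dividing by $M$ inside the logarithm acts as a control variate, and keeps logarithmic factors out of the rate.

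> **Algorithm 1. Guarded importance sampling**
>
> 1. Set $d=1+\log|\Pi|$ and $m=\big(n/(\kappa d)\big)^{1-1/p}$.
> 2. Choose $\hat\pi\in\Pi$ to minimize the average of (5) over the $n$ episodes.
> 3. Return the guarded version of $\hat\pi$.

**Theorem 4.1 (Transfer from Logged Experience).** *In each of the three settings, suppose that $W\le L$, that $\Pi$ is as above, and that $n\ge\kappa d$. Then the output $\pi_{\rm out}$ of Algorithm 1 satisfies*
$$
\mathbb E\operatorname{Reg}(\pi_{\rm out})\le K\left[\min_{\pi\in\Pi}\operatorname{Reg}(\pi)+\Big(\frac{\kappa d}{n}\Big)^{1/p}\right].
$$

The proof is in Appendix A.3.

As with DC, composing policies in this way uses no reward observations. The class need not be closed under any Bellman operator.

### 4.1. Learning the correction

A candidate correction $f(s,a)\in[0,L]$ defines a policy $\pi_f\propto\rho e^{-f}$, which satisfies $\pi_f\le e^L\mu$. Hoeffding's lemma, applied at each state, gives
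$$
\operatorname{Reg}(\pi_f)\le \tfrac12H\|f-C\|_\infty^2 .
$$
An infinite class containing $C$ can therefore be replaced by a finite sup-norm cover at resolution $(Hn)^{-1/2}$, when one exists. The approximation term is then at most $1/(2n)$. For a table with $S$ states and $A$ actions, this gives $d=O(SA\log(2+LHn))$.

## 5. Hard Transfer Tasks

We now show that none of the three rates can be improved. In the hard tasks, the composed policy climbs a ladder and then makes a decision that the data rarely reveal.

**Theorem 5.1 (Matching Lower Bounds).** *Fix $L>0$, one of the three settings, and integers $n\ge d\ge1$. For every learner there is an instance with $N=2$, $w=(\frac12,\frac12)$, $W\le L$ and $H\le K\log^2(2n)$, together with a class $\Pi$ as in Section 4 that has $2^d$ members and contains $\pi^*$, such that*
$$
\mathbb E\operatorname{Reg}(\pi_{\rm out})\ge K^{-1}(d/n)^{1/p}.
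$$
*This holds even if the learner is given $\Pi$, both reward functions and both functions $Q^i$, and may output any history-dependent policy.*

*In the CO and Outcome settings, the same bound holds for any rule that replaces $\mu$ by other behavior policies, provided they are chosen before data collection and without knowledge of $P$ or $\Pi$.*

The proof is in Appendix A.4.

Together, Theorems 4.1 and 5.1 show that regret $\varepsilon$ takes $\Theta(d\,\varepsilon^{-p})$ episodes in the worst case, for equal weights and small $\varepsilon$. Observing all the rewards, as successor features require (Barreto et al., 2017), does not change the exponent. Raising the temperature or adding action noise cannot improve on the exponent of CO.

**Corollary 5.2 (KL-Regularized RL).** *Consider KL-regularized RL with outcome rewards in $[0,R]$, coefficient $\alpha$, and $n$ rollouts of a known reference policy. Suppose the optimal policy lies in a known class of size $2^d$, with $1\le d\le n$. In the worst case over stochastic environments, horizons and classes, the minimax expected value of $\operatorname{Reg}$ is $\Theta((d/n)^{1/p})$, where*
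$$
p-\frac1p+2\log p=\frac R\alpha .
$$
*The constants depend only on $R/\alpha$. The lower bound holds with rewards in $\{0,R\}$.*

This is the Outcome case of the two theorems, after discarding any policies that violate $\pi\le e^L\mu$. The hard instance has $c\in\{0,L\}$, which corresponds to binary rewards.

## 6. Discussion

Experience on the base tasks does suffice for transfer, as Hunt et al. (2019) proposed. Its worst-case price is a power of the accuracy, and each unit of divergence raises that power by one. Collecting data with CO lowers the power. As $L\to0$, the excess $p-1$ falls from $L$ to approximately $L/3$.

The closest work is by Liu (2026), on offline KL-regularized RL with stochastic transitions. It shows that the reference policy covers the optimum up to a power of order horizon over temperature, and that this suffices for learning from reference data. It also shows that such a power is needed on chains and can cost a polynomial factor in $1/\varepsilon$. Polynomial coverage and the use of chains to witness it are therefore not new here. To our knowledge, the new elements are the exact exponents, their expression through the divergence correction, and minimax rates that match up to constants for general policy classes.

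In contextual bandits the optimal importance weight is bounded, and a $1/n$ rate is known (Zhao et al., 2024). Corollary 5.2 measures exactly what repeated interaction with a stochastic environment costs. Haarnoja et al. (2018) and Adamczyk et al. (2023) bound the error of composed values and policies, which is a separate question from the amount of data needed to correct it.

Several of our tools are classical. The function (4) follows the Bellman function method for sharp reverse Hölder inequalities (Vasyunin, 2003). Kazamaki (1994) treats such inequalities for exponential martingales. The loss (5) builds on per-decision and truncated importance sampling (Precup et al., 2000; Ionides, 2008). Foster et al. (2024) use Hellinger distance between episode laws to obtain horizon-free bounds for imitation.

The results have limits. We count episodes, assume exact base policies and a known uniform bound $L$, and do not address the cost of minimizing (5). Constants are not optimized in $L$. The lower bounds concern non-adaptive data, and their horizon grows as $\log^2n$, so faster asymptotic rates are possible at a fixed finite horizon.

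## References

Adamczyk, J., Makarenko, V., Arriojas, A., Tiomkin, S., and Kulkarni, R. V. Bounding the optimal value function in compositional reinforcement learning. *UAI*, 2023.

Barreto, A., Dabney, W., Munos, R., Hunt, J. J., Schaul, T., van Hasselt, H., and Silver, D. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

Haarnoja, T., Pong, V., Zhou, A., Dalal, M., Abbeel, P., and Levine, S. Composable deep reinforcement learning for robotic manipulation. *ICRA*, 2018.

Hunt, J. J., Barreto, A., Lillicrap, T. P., and Heess, N. Composing entropic policies using divergence correction. *ICML*, 2019.

Ionides, E. L. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17, 2008.

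Kazamaki, N. *Continuous Exponential Martingales and BMO*. Springer, 1994.

Liu, A. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.

Precup, D., Sutton, R. S., and Singh, S. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

Vasyunin, V. The sharp constant in the reverse Hölder inequality for Muckenhoupt weights. *Algebra i Analiz*, 15, 2003.

Zhao, H., Ye, C., Gu, Q., and Zhang, T. Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv preprint, 2024.

## A. Proofs

### A.1. Preliminaries

Let $\mathcal H_t$ denote the history up to and including $s_t$. We use the standard fact that squared Hellinger distance, $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$, is at most $\mathrm{KL}(\mathbb P\|\mathbb Q)$. In particular, for disjoint events $E_j$,
$$
\sum_j\Big(\sqrt{\mathbb P(E_j)}-\sqrt{\mathbb Q(E_j)}\Big)^2\le\mathrm{KL}(\mathbb P\|\mathbb Q). \tag{6}
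$$

**Lemma A.1.** *For every $s$, the cost $J_s(\mu)=\mathbb E_s^\mu\sum_{t<T}c(s_t)$ is at most $e^L-1$.*

*Proof.* By Jensen's inequality and (1),
$$
\mathbb E^\mu[e^{-W(s')}\mid s]\ge\int\mu\, e^{-C}da=e^{c(s)-W(s)}\ge e^{-W(s)}+e^{-L}c(s).
$$
Summing over time gives $e^{-L}J_s(\mu)\le1-e^{-W(s)}\le1-e^{-L}$. ∎

### A.2. Coverage

**Properties of $F$.** Note that $\theta+1=\theta p$ and $y_1=1/\theta+1/(\theta+1)$. For $x=y-y_1\ge0$,
$$
F'(y)=\theta e^{\theta x}(p-e^x),\qquad F''(y)=\theta^2p\,e^{\theta x}(1-e^x).
$$
Thus $F$ is continuously differentiable and concave, with $F(y)\le y$. It increases up to $y_1+\log p$ and is nonnegative up to $y_1+2\log p$.

The function $G(u)=u^{-\theta}F(\log u)$ is also concave on $[1,\infty)$. Indeed, it is continuously differentiable, it is affine for $\log u\ge y_1$, and for $\log u\le y_1$,
$$
G''(u)=\theta(\theta+1)\,u^{-\theta-2}(\log u-y_1)\le0 .
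$$

**Step 1: $\Phi_t=(g_t^*)^\theta F(W(s_t))$ is a nonnegative $\mathbb P^*$-supermartingale.**

Fix $s\neq\dagger$ and put $y_0=W(s)-c(s)\in[0,L]$. By (1), $\pi^*/\mu=e^{y_0-C}$, so $\mathbb E_{a\sim\pi^*}e^{C}=e^{y_0}$. Applying Jensen's inequality to $F$ and then to $G$ gives
$$
\mathbb E^*\big[(\pi^*/\mu)^\theta F(W(s'))\mid s\big]\le e^{\theta y_0}\,\mathbb E_{a\sim\pi^*}G(e^{C})\le F(y_0).
$$
It remains to account for $c(s)$.

- *CO.* The function $F$ increases on $[0,L]$, so $F(y_0)\le F(W(s))$.
- *Outcome.* Either $c(s)=0$ and $y_0=W(s)$, or $C(s,\cdot)=0$ and $y_0=0$. In both cases $F(y_0)\le F(W(s))$.
- *Base.* The weight $\pi^*/\rho$ has an extra factor $e^{c(s)}$. Here $\theta=1/L$ and $L<y_1$, so $F(y)=y$ on $[0,L]$. Since $ye^{-y/L}$ increases on this interval, $e^{\theta c(s)}y_0\le W(s)$.

**Step 2: $h(s):=\mathbb P_s^*(\sup_tg_t^*>e)\le KF(W(s))$.**

Let $\tau$ be the first time that $g_t^*>e$ or $t=T$. Since $\log(\pi^*/\nu)=W-C-\bar c$, the process $\log g_t^*+W(s_t)$ is a supermartingale with bounded increments. Since $\int\nu\,da\le1$, the process $1/g_t^*$ is a nonnegative supermartingale. Optional stopping yields
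$$
\mathbb E_s^*\big[\log g_\tau^*+1/g_\tau^*-1\big]\le W(s).
$$
The integrand is nonnegative, and is at least $1/e$ when $g_\tau^*>e$. Hence $h(s)\le eW(s)$. In the Base and CO settings this suffices, because $F(L)>0$ and $F(y)\ge yF(L)/L$.

In the Outcome setting the total cost is at most $L$, so (2) gives $\mathrm{KL}(\mathbb P_s^\mu\|\mathbb P_s^*)\le L-W(s)$. The event $\{g^*_\tau>e\}$ has $\mathbb P_s^\mu$-probability at most $h(s)/e$. By (6),
$$
(1-e^{-1/2})^2\,h(s)\le L-W(s).
$$
Therefore $h\le7\min(W,L-W)$. Concavity gives $F(y)\ge\frac{2F(L/2)}{L}\min(y,L-y)$, and the claim follows.

**Step 3: conclusion.**

Inequality (3) is trivial for $m<e^{L+1}$ if $K$ is large enough. Otherwise, let $\tau$ now be the first time that $g_t^*>me^{-L-1}$. One step multiplies $g^*$ by at most $e^L$, so $g_\tau^*\le m/e$. To exceed $m$, the weight must then grow by a further factor of more than $e$. The Markov property and Steps 1 and 2 give
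$$
\mathbb P^*\Big(\sup_tg_t^*>m\Big)\le K\,\mathbb E^*\big[F(W(s_\tau));\,\tau<\infty\big]\le K(me^{-L-1})^{-\theta}\,\mathbb E^*\Phi_0 .
$$
As $\Phi_0\le L$, this proves (3).

Finally, $\mathbb P^*(E)\le Km^{-\theta}+\kappa m\,\bar{\mathbb P}(E)$ for every $m$. Choosing $m$ so that the first term equals $\mathbb P^*(E)/2$ gives the second claim. ∎

### A.3. Transfer from Logged Experience

Norms and unmarked expectations of functions of an episode refer to $\bar{\mathbb P}$. For $\pi\in\Pi$, put
$$
\zeta_\pi=\mathbb P^\pi(E_\pi),\qquad\Delta_\pi=\mathbb E\ell_\pi+\log M-\mathbb EW(s_0),\qquad\Lambda=\kappa M .
$$

**Step 1: the loss bounds the regret.** Splitting the episode at $\sigma$ gives
$$
J(\tilde\pi)=\mathbb E^\pi\Big[\log g_\sigma+\sum_{t<\sigma}\bar c(s_t)+\mathbf 1_{E_\pi}J_{s_\sigma}(\mu)\Big].
$$
Changing measure in (5) and using (2), we obtain
$$
\Delta_\pi-\operatorname{Reg}(\tilde\pi)=\mathbb E^\pi\Big[\mathbf 1_{E_\pi}\Big(e^L+\log\frac M{g_\sigma}-J_{s_\sigma}(\mu)\Big)\Big].
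$$
On $E_\pi$ the logarithm lies in $[0,2L]$. Lemma A.1 therefore gives
$$
\operatorname{Reg}(\tilde\pi)+\zeta_\pi\le\Delta_\pi\le\operatorname{Reg}(\tilde\pi)+(e^L+2L)\zeta_\pi. \tag{7}
$$

**Step 2: a good policy rarely triggers its guard.** On $E_\pi\cap\{g_\sigma^*\le m/4\}$ we have $g_\sigma^*\le g_\sigma/4$. This event therefore has $\mathbb P^*$-probability at most $\zeta_\pi/4$. By (3),
$$
\mathbb P^*(E_\pi)\le Km^{-\theta}+\zeta_\pi/4 .
$$
By (2) and (6), $\sqrt{\zeta_\pi}\le\sqrt{\mathbb P^*(E_\pi)}+\sqrt{\operatorname{Reg}(\pi)}$. Combining the two inequalities gives $\zeta_\pi\le8Km^{-\theta}+8\operatorname{Reg}(\pi)$.

The chain rule for KL divergence and Lemma A.1 give $\operatorname{Reg}(\tilde\pi)\le\operatorname{Reg}(\pi)+e^L\zeta_\pi$. With (7),
$$
\Delta_\pi\le K\big(\operatorname{Reg}(\pi)+m^{-\theta}\big). \tag{8}
$$

**Step 3: moments of loss differences.** Fix $\pi,\pi'\in\Pi$ and let $\bar\Delta=\Delta_\pi+\Delta_{\pi'}$. We claim that for all integers $j\ge2$,
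$$
\mathbb E|\ell_\pi-\ell_{\pi'}|^j\le j!\,(K\Lambda)^{j-1}\bar\Delta. \tag{9}
$$

Let $u=q_\sigma g_\sigma\mathbf 1_{E_\pi^c}$ and $v=q_\sigma g_\sigma\mathbf 1_{E_\pi}$. Primes denote the same quantities for $\pi'$. Both $u$ and $v$ lie in $[0,\Lambda]$, and $\mathbb Ev^2\le\Lambda\zeta_\pi\le\Lambda\Delta_\pi$.

The variable $u$ is the density of $\mathbb P^{\tilde\pi}$ multiplied by $\mathbf 1_{E_\pi^c}$. If $D^*$ is the density of $\mathbb P^*$, then the triangle inequality and (7) give
$$
\|\sqrt u-\sqrt{D^*}\|_2\le\sqrt{\zeta_\pi}+\sqrt{\operatorname{Reg}(\tilde\pi)}\le\sqrt{2\Delta_\pi}.
$$
Hence
$$
\|\sqrt u-\sqrt{u'}\|_2^2\le4\bar\Delta. \tag{10}
$$
We treat the three terms of (5) in turn.

*The logarithmic term* is $u\log(u/U)$ with $U=q_TM\le\Lambda$, and $U$ is the same for both policies. As a function of $\sqrt u\in[0,\sqrt U]$, it is $2\sqrt U$-Lipschitz, because $|\sqrt y(1+\log y)|\le1$ on $[0,1]$. The difference between the two policies is thus bounded by $\Lambda$ and has second moment at most $16\Lambda\bar\Delta$.

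*The penalty term* has difference $e^L(v-v')$. This is bounded by $e^L\Lambda$ and has second moment at most $e^{2L}\Lambda\bar\Delta$.

*The running cost* is present only when $\bar{\mathbb P}=\mathbb P^\mu$ and $q_t=1$. Put $c(\dagger)=0$ and
$$
x_t=|g_t\mathbf 1_{t<\sigma}-g'_t\mathbf 1_{t<\sigma'}|,\qquad Z=\sup_tx_t\le\Lambda,\qquad A=\sum_tx_tc(s_t).
$$
The difference of the running costs is at most $A$ in absolute value. We have $Z\le\sup_t|g_{t\wedge\sigma}-g'_{t\wedge\sigma'}|+v+v'$. The stopped weights are bounded martingales with limits $u+v$ and $u'+v'$. Doob's inequality, the bound $|u-u'|\le2\sqrt\Lambda\,|\sqrt u-\sqrt{u'}|$ and (10) give $\mathbb EZ^2\le K\Lambda\bar\Delta$.

We pass from $Z$ to $A$ by the classical Garsia–Neveu argument. Fix $t$, and let $\bar x_i=\max_{t\le l\le i}x_l$, with $\bar x_{t-1}=0$. Then
$$
\sum_{l\ge t}x_lc(s_l)\le\sum_{i\ge t}(\bar x_i-\bar x_{i-1})\sum_{l\ge i}c(s_l).
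$$
Conditioning the $i$th term on $\mathcal H_i$ and applying Lemma A.1 yields
$$
\mathbb E[A-A_{t-1}\mid\mathcal H_t]\le e^L\,\mathbb E[Z\mid\mathcal H_t],\qquad\text{where } A_t=\sum_{l\le t}x_lc(s_l).
$$
Summation by parts gives
$$
A^j\le j\sum_t\big(A_t^{j-1}-A_{t-1}^{j-1}\big)(A-A_{t-1}).
$$
Since $A_t$ is $\mathcal H_t$-measurable, $\mathbb EA^j\le je^L\,\mathbb E[A^{j-1}Z]$. Hölder's inequality, applied first to sums truncated at a finite time, gives $\|A\|_j\le je^L\|Z\|_j$. Using $j^j\le j!\,e^j$,
$$
\mathbb EA^j\le j!\,e^{j(L+1)}\Lambda^{j-2}\,\mathbb EZ^2 .
$$
Adding the three terms proves (9).

**Step 4: concentration.** We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). Suppose $\mathbb E|X|^j\le\frac{j!}2Vb^{j-2}$ for all integers $j\ge2$. Then, with probability at least $1-e^{-x}$, the mean of $n$ independent copies of $X$ is at least $\mathbb EX-\sqrt{2Vx/n}-bx/n$.

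Let $\pi'$ minimize regret over $\Pi$. Apply the inequality to $X=\ell_\pi-\ell_{\pi'}$, with $V=2K\Lambda\bar\Delta$ and $b=K\Lambda$, and take a union bound over $\pi$. Since $\hat\pi$ minimizes the empirical loss, with probability at least $1-|\Pi|e^{-x}$,
$$
\Delta_{\hat\pi}-\Delta_{\pi'}\le\tfrac12(\Delta_{\hat\pi}+\Delta_{\pi'})+3K\Lambda x/n .
$$
Rearranging and integrating the tail gives $\mathbb E\Delta_{\hat\pi}\le3\Delta_{\pi'}+6K\Lambda d/n$. By (7) and (8),
$$
\mathbb E\operatorname{Reg}(\pi_{\rm out})\le K\big(\operatorname{Reg}(\pi')+m^{-\theta}+m\kappa d/n\big).
$$
For the chosen $m$, the last two terms both equal $(\kappa d/n)^{1/p}$. ∎

### A.4. Matching Lower Bounds

**Base tasks.** An action is a pair $(x,\varsigma)\in[0,1)\times\{\pm1\}$, and densities are taken with respect to the uniform probability measure. Transitions depend on $x$ but not on $\varsigma$. Given any $\rho(x|s)\in(0,1]$ bounded away from zero, set
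$$
\pi_1=1+\varsigma\sqrt{1-\rho^2},\qquad\pi_2=1-\varsigma\sqrt{1-\rho^2},\qquad r_i=\alpha\log\pi_i .
$$
Then $\sqrt{\pi_1\pi_2}=\rho$. Whatever the transitions are, $\pi_i$ is max-ent optimal for $r_i$, with $V^i=0$ and $Q^i=r_i$. Giving a state *cost $c$* means setting $\rho\equiv e^{-c}$ there, which makes $\mu$ uniform.

Let $k$ be an integer that is sufficiently large in terms of $L$, and put $\delta=1/k$ and $\gamma=1-\delta^2$. All implied constants below depend only on $L$. Unassigned transition mass ends the episode. Every transition will have mass at most $\gamma$. Hence $H\le k^2$, and (1) has a unique bounded solution, which we may verify state by state.

In the Base setting, put $y=L$ and $y'=L/2$. Otherwise put $y=y'=p-1/p\in(0,L)$.

**Final and test states.** A final state $\mathsf Z$ has cost $L$ and ends the episode, so $W(\mathsf Z)=L$.

There are $d$ test states $\mathsf T_j$, each with cost $y-y'$ and a hidden sign $\xi_j$. Fix $\eta\in(0,1)$, depending only on $L$, such that $y'-\log(1\pm\eta)\in(0,L)$. At $\mathsf T_j$, set
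$$
C=\begin{cases}y'-\log(1+\xi_j\eta),&x<1/2,\\ y'-\log(1-\xi_j\eta),&x\ge1/2.\end{cases}
$$
These values are realized by moving to $\mathsf Z$ with probability $C/L$. Then $W(\mathsf T_j)=y$ and $\pi^*(x<\frac12\mid\mathsf T_j)=(1+\xi_j\eta)/2$.

**The ladder.** There are states $\mathsf A_i$ for all integers $i<k^2$, and the episode starts at $\mathsf A_0$. Entering $\mathsf A_{k^2}$ means entering a uniformly random test state.

A *climb* action leads from $\mathsf A_i$ to $\mathsf A_{i+1}$ with probability $1-\delta/y$. We arrange that $W(\mathsf A_i)=y$, so a climb has $C=y-\delta$. Let $z$ be the probability under $\pi^*$ of ever reaching $\mathsf A_{i+1}$ from $\mathsf A_i$. It will not depend on $i$. We complete the ladder in each setting so that
$$
z=1-\theta\delta+O(\delta^2). \tag{11}
$$

*Base.* The climb actions have measure $e^{-\delta}(1-\delta^2)$, and $\rho=1$ on them. All other actions end the episode. On these, $\rho$ is constant with total mass $e^{-L}\delta^2$. Then
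$$
e^{-W(\mathsf A_i)}=e^{-L}(1-\delta^2)+e^{-L}\delta^2=e^{-L},
$$
and $z=(1-\delta^2)(1-\delta/L)$. This gives (11).

*Outcome and CO.* The state $\mathsf A_i$ has cost zero, and the actions that do not climb are called *slips*. With probability $\gamma$, a slip leads to a state with $W=L$. Put $\lambda=e^{y-L}$, and choose the measure $\beta$ of the slips to solve
$$
(1-\beta)e^\delta+\beta e^{y-\gamma L}=1 .
$$
This ensures that $W(\mathsf A_i)=y$. The probability that $\pi^*$ slips is
$$
\pi_{\rm slip}=\beta e^{y-\gamma L}=\frac{\lambda\delta}{1-\lambda}+O(\delta^2).
$$

In the Outcome setting, a slip leads to $\mathsf Z$, which is the only state with positive cost. Here $\lambda=p^{-2}$ and $z=(1-\pi_{\rm slip})(1-\delta/y)$. Equation (11) follows from
$$
\frac1y+\frac\lambda{1-\lambda}=\frac{p+1}{p^2-1}=\theta .
$$

In the CO setting, $\lambda=1/p$, and a slip at $\mathsf A_i$ leads to a state $\mathsf B_i$ of cost $\delta$. There, *return* actions lead to $\mathsf A_{i-1}$ and all other actions lead to $\mathsf B_{i-1}$, in each case with probability $\gamma$. Choose the measure $\beta'$ of the returns to solve
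$$
\beta'e^{-\gamma y}+(1-\beta')e^{-\gamma L}=e^{\delta-L}.
$$
Then $W(\mathsf B_i)=L$, and $\pi^*$ returns with probability $\pi_{\rm ret}=\delta/(1-\lambda)+O(\delta^2)$.

Let $z_B$ be the probability under $\pi^*$ of reaching $\mathsf A_{i+1}$ from $\mathsf B_i$. The index rises only through climbs, one step at a time, so
$$
z=(1-\pi_{\rm slip})(1-\delta/y)+\gamma\pi_{\rm slip}z_B,\qquad z_B=\gamma\big[\pi_{\rm ret}z^2+(1-\pi_{\rm ret})z_Bz\big].
$$
Write $z=1-\vartheta\delta$. The first equation shows that $0\le\vartheta=O(1)$. The second then gives $z_B=1/(1+(1-\lambda)\vartheta)+O(\delta)$. Substituting back,
$$
\vartheta=\frac1y+\frac{\lambda\vartheta}{1+(1-\lambda)\vartheta}+O(\delta).
$$
Apart from the error term, the right side is a $\lambda$-contraction on $[0,\infty)$. At $\vartheta=\theta$ it equals $\frac p{p^2-1}+\frac1{p^2-1}=\theta$. Hence $\vartheta=\theta+O(\delta)$, which is (11).

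**The data rarely reach a test.** Let $E$ be the event of reaching a test state. By (11),
$$
\mathbb P^*(E)=z^{k^2}=e^{-\theta k+O(1)}.
$$
We claim that in all three settings
$$
\bar{\mathbb P}(E)\le e^{-k}\,\mathbb P^*(E). \tag{12}
$$
In the Base setting, each of the $k^2$ climbs has $\pi^*/\pi_1=\pi^*/\pi_2=e^\delta$, which gives (12).

In the other settings, consider a path from $\mathsf A_0$ to a test state. Every step has $C(s_t,a_t)\le W(s_{t+1})$, and the gap is $\delta$ at a climb. Sum $\log(\pi^*/\mu)=W-c-C$ along the path. Since $W=y$ at both ends, the sum is at least
$$
\delta\,\big(\#\text{climbs}-\#\text{visits to states }\mathsf B_i\big)=\delta k^2=k .
$$
This proves (12).

Now take $k=\lceil(1+\theta)^{-1}\log(n/d)\rceil+k_0$, with $k_0$ sufficiently large in terms of $L$. Then $H\le K\log^2(2n)$, and
$$
n\bar{\mathbb P}(E)\le d/2,\qquad\mathbb P^*(E)\ge K^{-1}(d/n)^{1/p}. \tag{13}
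$$

**Regret.** We use Assouad's argument. Let $\Pi$ consist of the optimal policies for the $2^d$ sign vectors $\xi$, and draw $\xi$ uniformly. The class, the base policies, the rewards and the functions $Q^i$ do not depend on $\xi$.

Each episode visits at most one test state. By (13), at least $d/2$ test states are unvisited in expectation. Given the data, the sign of each unvisited state is uniform.

Fix the learner's output policy. Let $b_j$ be the probability that it reaches $\mathsf T_j$ and plays $x<1/2$ there. For a fixed policy, this probability does not depend on $\xi$. By (2) and (6),
$$
\operatorname{Reg}(\pi_{\rm out})\ge\sum_j\left(\sqrt{b_j}-\sqrt{\frac{\mathbb P^*(E)(1+\xi_j\eta)}{2d}}\right)^2 .
$$
For an unvisited $j$, the average of the $j$th term over $\xi_j$ is at least
$$
\frac{\mathbb P^*(E)}{8d}\big(\sqrt{1+\eta}-\sqrt{1-\eta}\big)^2\ge\frac{\eta^2\,\mathbb P^*(E)}{8d}.
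$$
The expected regret, averaged over $\xi$, is therefore at least $\eta^2\mathbb P^*(E)/16$. Some $\xi$ attains at least this average, and (13) gives the stated bound.

**Other behavior policies.** In the CO and Outcome settings, add the time $t$ to the state. At the states $\mathsf A_i$ and $\mathsf B_i$, let the transition depend on $x+\omega_t \pmod 1$ in place of $x$. Since $\rho$ does not depend on $x$ at these states, this leaves the base tasks, $W$ and $\mathbb P^*(E)$ unchanged.

Draw the shifts $\omega_t$ independently and uniformly. Under any behavior policy chosen without knowledge of $\omega$, the shifted action is uniform given the past of the episode. Averaged over $\omega$, that policy therefore reaches a test state with probability exactly $\mathbb P^\mu(E)$.

Hence there is a fixed $\omega$ for which the expected number of the $n$ episodes that reach a test state is at most $d/2$. Fix this $\omega$ and define $\Pi$ accordingly. The regret argument then applies unchanged. ∎
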